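# An Efficiency Limit for Uniquely Solvable Divergence-Based Estimation of Generalized Bradley-Terry Models

Claude

*Autonomous unpublished manuscript*

The generalized Bradley-Terry model describes comparisons between teams of items. Its likelihood equation can have several roots, whereas the *em* estimator of Fujimoto, Hino, and Murata minimizes a convex sum of Kullback-Leibler divergences. This letter asks how much accuracy can be gained by changing the divergence or adapting the weights without losing uniqueness. We consider estimating equations with one term per comparison. Each term depends only on that comparison and the parameter, and it is smooth near its data manifold and normal to it to first order. Let $\kappa$ bound the ratio of the total strengths involved in any two redundant comparisons. In the worst case, the asymptotic variance of the *em* estimator is $(1+\kappa)^2/(4\kappa)$ times the Cramér-Rao bound. We prove that as the number $K$ of items grows, this constant is optimal among all such equations that have at most one root on every regular design. Convexity is not assumed. For fixed $K\ge12$, the best growth exponent in $\kappa$ lies between $1-2/\lfloor K/4\rfloor$ and $1-2/(K+4)$, and an explicit objective function attains the latter value. We also show that for $K\ge12$, sensitivity-based weight adaptation can have two fixed points.

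## 1 Introduction

The Bradley-Terry (BT) model (Bradley & Terry, 1952) assigns a positive strength to each item. In its generalization by Huang, Weng, and Lin (2006), the strength of a team is the sum of the strengths of its members. Consider a tennis club that rates its players from both singles and doubles matches. The club would like the ratings to be accurate, and it would like them not to depend on where the fitting procedure was started. With singles alone, maximum likelihood meets both requirements. With teams, the log likelihood is no longer concave in the log strengths, and the second requirement can fail.

Fujimoto, Hino, and Murata (2011) found a way around this difficulty. They represent each observed ratio by a flat data manifold in the probability simplex, and they use the *em* algorithm (Amari, 1995) to minimize a sum of Kullback-Leibler (KL) divergences from these manifolds (see also Hino, Akaho, & Murata, 2022). Their objective function is convex for arbitrary teams. They propose to refine the method by adapting the weights to the current estimate, and they suggest Bregman divergences as a further refinement. In their experiments, the adapted weights reached the same limit from different initial values, but they left the convergence question open.

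We determine how far such refinements can improve the worst-case asymptotic variance. Write

$$\mathrm{Kan}(\kappa)=\frac{(1+\kappa)^2}{4\kappa}$$

for the Kantorovich constant. The *em* estimator weights a comparison by the total strength of its participants. Suppose these totals differ by a factor of at most $\kappa$ among the redundant comparisons, which are the ones that get averaged. The variance can then be $\mathrm{Kan}(\kappa)$ times that of maximum likelihood, or about 25 times for $\kappa=100$.

Our main result is that for many items, this loss is forced by uniqueness itself. It applies to *rules*, which are estimating equations with one term per comparison, each term being smooth near its own data manifold and normal to it to first order. Rules cover smooth Bregman divergences and weights that depend on the estimate, and they need not come from an objective function. We call a rule *single-rooted* if it never has two roots on a regular design, including designs with teams. Table 1 lists the results.

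Table 1: Worst-Case Ratio of Asymptotic Variance to the Cramér-Rao Bound.

| Rule | Single-Rooted | Ratio |
|---|---|---|
| Maximum likelihood | No | $1$ |
| *em* estimator | Yes | $\mathrm{Kan}(\kappa)$ |
| KL divergence with adaptive weights | Assumed | $\ge\mathrm{Kan}(\kappa)$ |
| Any rule | Assumed | $\ge(e\kappa)^{-5M^{-1/3}}\mathrm{Kan}(\kappa)$ |
| Objective function of section 5 | Yes | $\mathrm{Kan}(\kappa^{1-2/(K+4)})$ |

Note: There are $K\ge12$ items, and $M=\lfloor K/4\rfloor$.

Thus the *em* estimator can be strictly improved for each $K$, but the possible gain vanishes as $K\to\infty$. We also prove that the best possible gain in the exponent of $\kappa$ has order exactly $1/K$.

The closest earlier result that we know is that of Feng, Kao, Xu, and Samworth (2024), who find the smallest asymptotic variance of a convex M-estimator in linear regression. Our hypothesis is only uniqueness of the root, so it does not refer to a choice of coordinates. Dimitriadis, Fissler, and Ziegel (2020) study another restriction that costs efficiency, namely that an estimating function be a gradient. Small, Wang, and Yang (2000) review methods for choosing among multiple roots.

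For comparisons of single items, Gao, Shen, and Zhang (2023) show that the spectral estimator is less efficient than maximum likelihood. Reweighting removes that loss, whether it is done once (Fan, Lou, Wang, & Yu, 2023) or iterated to a fixed point (Maystre & Grossglauser, 2015). Recent guarantees on general comparison graphs (Han, Luo, & Xu, 2026; Yang & Ma, 2026) also concern single items, for which uniqueness and efficiency are compatible. We know of no earlier lower bound on the cost of uniqueness for teams.

Section 2 defines rules and their inefficiency. Section 3 derives a differential inequality that every single-rooted rule must satisfy, and section 4 integrates it to obtain the lower bounds. Section 5 constructs the improved objective function. Section 6 discusses the scope of the results.

## 2 Generalized Bradley-Terry Model and Its Estimation Rules

In this section, we fix the model and the class of estimators, and we evaluate the *em* estimator.

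**2.1 The Model.** Let $\Lambda$ be a set of $K$ items, and let

$$\mathcal M=\Big\{\theta\in\mathbb R^\Lambda \;\Big|\; \theta_l>0,\ \sum_l\theta_l=1\Big\}.$$

A positive vector that is not normalized stands for its normalization. A comparison $n$ is a pair $(\Lambda_1^n,\Lambda_2^n)$ of disjoint nonempty teams. With $\theta(S)=\sum_{l\in S}\theta_l$, its mass and its winning probability are

$$q_n=\theta(\Lambda_1^n)+\theta(\Lambda_2^n),\qquad p_n=\theta(\Lambda_1^n)/q_n.$$

An observed ratio $\alpha_n\in(0,1)$ defines the data manifold $\mathcal D^n=\{\theta\in\mathcal M\mid p_n=\alpha_n\}$, which is a hyperplane section of $\mathcal M$.

A *design* is a finite list of comparisons. Repetitions are allowed, and they represent unequal sample sizes or integer weights. A design is *regular* if the differentials $dp_n$ span the cotangent space at every point of $\mathcal M$. This holds whenever the one-versus-one comparisons form a connected graph on $\Lambda$. We call such a design *connected*.

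**2.2 Estimation Rules.** We use the following class of estimating equations.

**Definition 1.** Rule: A rule assigns to each comparison $n$ a covector $\Psi_n(\theta;\alpha)$ at $\theta\in\mathcal M$ that does not depend on the rest of the design or of the data. On an open neighborhood of $\{(\theta,\alpha)\mid p_n(\theta)=\alpha\}$, it has the form

$$\Psi_n=a_n(\theta;\alpha)\big\{(p_n-\alpha)\,dp_n+(p_n-\alpha)^2\mu_n(\theta;\alpha)\big\}.\tag{2.1}$$

Here $a_n>0$ is a scalar and $\mu_n$ is a covector, and both are continuous together with their first derivatives in $\theta$. Nothing is required outside this neighborhood. The rule is *single-rooted* if

$$\sum_n\Psi_n(\theta;\alpha_n)=0\tag{2.2}$$

has at most one solution in $\mathcal M$ for every regular design and all $\alpha_n\in(0,1)$.

The *effective weight* of comparison $n$ is

$$c_n(\theta)=p_n(1-p_n)\,a_n(\theta;p_n(\theta)).$$

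**Example 1:** Divergences with Adaptive Weights. Let $\ell_n(\theta;\alpha)$ be a loss that, near $p_n=\alpha$, equals $b_n(\theta;\alpha)(p_n-\alpha)^2$ with $b_n$ smooth and positive. The Bregman divergence from $\mathcal D^n$ to $\theta$ has this form for every smooth potential with a positive-definite Hessian, by the implicit function theorem and Taylor's theorem. Let $\omega_n(\theta;\alpha)>0$ be a weight with the regularity required of $a_n$. Then $\Psi_n=\omega_n\,d\ell_n$ is a rule, with

$$a_n=2\omega_nb_n,\qquad\mu_n=\tfrac12\,d\log b_n.\tag{2.3}$$

Equation 2.2 is the stationarity condition for alternating between weighted minimization and a weight update. Maximum likelihood corresponds to the Bernoulli KL loss with $\omega_n=1$, and it has $c_n=1$.

**Example 2:** The *em* Rule. The $e$-projection computed by Fujimoto et al. (2011, equation 3.17) gives

$$\ell_n^{\mathrm{em}}=\min_{P\in\mathcal D^n}D_{KL}(P,\theta)=-\log(1-q_n+q_n\delta_n),\qquad
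\delta_n=\Big(\frac{p_n}{\alpha}\Big)^{\alpha}\Big(\frac{1-p_n}{1-\alpha}\Big)^{1-\alpha}.\tag{2.4}$$

The *em* rule is $\Psi_n=d\ell_n^{\mathrm{em}}$. On the data manifold we have $b_n=q_n/\{2p_n(1-p_n)\}$, so $c_n=q_n$.

**2.3 Comparison with Maximum Likelihood.** Fix a regular design and a true parameter $\theta$. Let each listed comparison be played $L$ times, with all games independent, and let $\alpha_n$ be the fraction won by the first team. Put

$$I_n=\frac{dp_n\otimes dp_n}{p_n(1-p_n)},\qquad I=\sum_nI_n,\qquad H=\sum_nc_nI_n,\qquad V=\sum_nc_n^2I_n.$$

At noiseless data, the Jacobian of equation 2.2 is the nonsingular matrix $H$. Hence, with probability tending to one as $L\to\infty$, there is a root $\hat\theta$ that tends to $\theta$. To first order, $\hat\theta-\theta$ is the tangent vector $v$ that minimizes

$$\sum_n\frac{c_n}{p_n(1-p_n)}\{dp_n[v]-(\alpha_n-p_n)\}^2.\tag{2.5}$$

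Thus $\sqrt L(\hat\theta-\theta)$ is asymptotically normal with covariance $\Sigma=H^{-1}VH^{-1}$. The Cramér-Rao bound is $I^{-1}$.

**Definition 2.** Spread and inefficiency: A comparison is *redundant* at $\theta$ if its differential lies in the span of those of the other entries of the design. The *spread* is the largest ratio $q_n/q_{n'}$ over redundant comparisons, or 1 if there are none. For $\kappa\ge1$, the *inefficiency* of a rule is

$$R_\Psi(\kappa)=\sup\frac{u^T\Sigma u}{u^TI^{-1}u},$$

where the supremum is over all $\theta\in\mathcal M$, all regular designs of spread at most $\kappa$ at $\theta$, and all nonzero covectors $u$.

The next lemma is the Kantorovich bound for misweighted least squares (see Tukey, 1948, for weighted means), together with a design on which it is approached.

**Lemma 1.** Inefficiency and effective weights:

1. If the effective weights of the redundant comparisons differ by a factor of at most $\rho$, then $\Sigma\preceq\mathrm{Kan}(\rho)I^{-1}$.
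2. Let $k,k',l,l'$ be distinct items with $\theta_k=\theta_{k'}$, $\theta_l=\theta_{l'}$, and $\kappa^{-1}\le\theta_k/\theta_l\le\kappa$. Let $c$ and $c'$ be the effective weights of $k$ versus $k'$ and of $l$ versus $l'$. Then there are connected one-versus-one designs of spread at most $\kappa$ whose variance ratios for $\log(\theta_k/\theta_{k'})$ at $\theta$ tend to $\mathrm{Kan}(c/c')$.

**Proof.** A nonredundant comparison is fitted exactly in equation 2.5, so its weight does not affect $\Sigma$. After scaling, we may therefore assume that $1\le c_n\le\rho$ for all $n$. The inequality $c_n^2\le(1+\rho)c_n-\rho$ gives $V\preceq(1+\rho)H-\rho I$. In coordinates where $I$ is the identity, this reads $\Sigma\preceq(1+\rho)H^{-1}-\rho H^{-2}$. Part 1 follows from $\max_t\{(1+\rho)t-\rho t^2\}=\mathrm{Kan}(\rho)$.

For part 2, take $m$ copies of $k$ versus $k'$, $m'$ copies of $l$ versus $l'$, and $N$ copies each of $k$ versus $l$ and $k'$ versus $l'$. Compare every other item once with $k$. These last comparisons are not redundant, and the others have masses between $2\theta_k$ and $2\theta_l$.

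The least-squares estimate of $\log(\theta_k/\theta_{k'})$ averages the direct measurement and the measurement along the path $k,l,l',k'$. Their weights are $mc/4$ and $\{4/(m'c')+O(1/N)\}^{-1}$, and their asymptotic variances are $4/m$ and $4/m'+O(1/N)$. As $N\to\infty$, the variance ratio tends to

$$\frac{(m+m')(mc^2+m'c'^2)}{(mc+m'c')^2}.$$

This tends to $\mathrm{Kan}(c/c')$ as $m/m'\to c'/c$. ∎

**Theorem 1.** Inefficiency of the *em* rule: The *em* rule is single-rooted. For $K\ge4$, its inefficiency is $\mathrm{Kan}(\kappa)$.

**Proof.** The function $q_n\delta_n$ is a weighted geometric mean of two linear functions of $\theta$. Along a line in $\mathcal M$,

$$(q_n\delta_n)''=-\alpha_n(1-\alpha_n)\,q_n\delta_n\Big\{\Big(\log\frac{p_n}{1-p_n}\Big)'\Big\}^2.$$

Hence $(\ell_n^{\mathrm{em}})''\ge0$, with strict inequality where $p_n'\ne0$. On a regular design, every combination of the $\ell^{\mathrm{em}}_n$ with positive constant weights is therefore strictly convex. The value of the inefficiency follows from $c_n=q_n$ and lemma 1. ∎

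## 3 A Geometrical Condition for Uniqueness

In this section, we show that uniqueness forces effective weights to increase with mass at a certain rate. The idea is to confine the estimate to a line by repeating some comparisons many times, and then to make two other comparisons compete along that line. In sections 3 and 4, we assume $K\ge12$ and put $M=\lfloor K/4\rfloor$.

**3.1 Blocks of Tied Items.** Divide the items into $M$ blocks. Block $l$ contains the items $l_0,l_1,l_2,l_3$, and any remaining items join block $M$. For $x\in\mathbb R^M$, let $\theta(x)$ give strength $e^{x_l}$ to every item of block $l$.

Let $n_l$ be the comparison of $l_1$ versus $l_0$. Its winning probability at $\theta(x)$ is $1/2$. Given a rule, define

$$c_l(x)=c_{n_l}(\theta(x)),\qquad G_{ij}(x)=\log\frac{c_i(x)}{c_j(x)}.$$

Let $\mu_l(x)\in\mathbb R^M$ have $k$th entry $\mu_{n_l}(\theta(x);\frac12)[\partial_k\theta(x)]$. With $e_l$ denoting the $l$th unit vector, put

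$$\nu_l=(\nu_{l1},\dots,\nu_{lM})=e_l-\mu_l.$$

All these functions are continuously differentiable. Adding a constant to every coordinate of $x$ leaves $\theta(x)$ unchanged, so $\sum_k\nu_{lk}=1$. For $h\in\mathbb R^M$, define

$$B_l(h)=\nu_l\cdot h^2-(\nu_l\cdot h)^2-\partial_h(\nu_l\cdot h),\tag{3.1}$$

where $h^2$ is the entrywise square and $\partial_h$ is the derivative in direction $h$.

**3.2 Lines Cut Out by Data Manifolds.** Fix $x$, distinct blocks $i,j,k$, and a direction $h=e_i-\tau e_j$ with $\tau\in\{0,1\}$. For $|t|\le1/2$, put

$$s_l(t)=e^{x_l}(1+th_l),\qquad x_l(t)=\log s_l(t).$$

Then $\theta(x(t))$ traces a line in $\mathcal M$. We need a small perturbation of this line that breaks the ties in blocks $i$ and $j$ in a prescribed way.

**Lemma 2.** Construction of a line: Let $\zeta_i,\eta_i,\zeta_j,\eta_j$ range over a bounded set, and let $\varepsilon>0$ be small. The data manifolds in Table 2 meet in a line $\theta_\varepsilon(t)$ with

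$$\theta_{l_0}=s_l,\qquad\theta_{i_1}=s_i+\varepsilon(\zeta_is_i+\eta_is_j),\qquad\theta_{j_1}=s_j+\varepsilon(\zeta_js_j+\eta_js_i).$$

Every other coordinate in block $l$ is $s_l(t)$ times a constant $1+O(\varepsilon)$. The table contains $K-2$ comparisons, and their differentials are linearly independent on the line.

Table 2: Comparisons That Confine the Estimate to a Line.

| First Team | Second Team | Observed Odds $\alpha/(1-\alpha)$ |
|---|---|---|
| $i_1,j_2$ | $i_0,j_0$ | $1+\varepsilon\zeta_i$ |
| $j_2$ | $j_0$ | $1+\varepsilon(\zeta_i-\eta_i)$ |
| $j_1,i_2$ | $i_0,j_0$ | $1+\varepsilon\zeta_j$ |
| $i_2$ | $i_0$ | $1+\varepsilon(\zeta_j-\eta_j)$ |
| $l_3$, for each $l\in\{i,j,k\}$ | $l_0$ | $1+\varepsilon\lambda_l$ |
| $i_3,j_3,k_3$ | $i_0,j_0,k_0$ | $1$ |
| $l_0$, for each $l\notin\{i,j,k\}$ | $k_0$ | $e^{x_l-x_k}$ |
| Each item not named above, in block $l$ | $l_0$ | $1$ |

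Note: $\lambda_i=\tau e^{-x_i}$, $\lambda_j=e^{-x_j}$, and $\lambda_k=-(1+\tau)e^{-x_k}$.

**Proof.** The table gives $4+3+1+(M-3)+(K-M-7)=K-2$ homogeneous linear equations. All rows except the sixth express the other coordinates in terms of $\theta_{i_0},\theta_{j_0},\theta_{k_0}$. In particular, the first four rows give the stated forms of $\theta_{i_1}$ and $\theta_{j_1}$. Given the fifth row, the sixth is equivalent to

$$\lambda_i\theta_{i_0}+\lambda_j\theta_{j_0}+\lambda_k\theta_{k_0}=0,$$

which $(s_i(t),s_j(t),s_k(t))$ satisfies. The solution space in $\mathbb R^K$ is thus two-dimensional, so the $K-2$ linear forms are independent. They vanish at each point of the line and hence remain independent on the tangent space of $\mathcal M$. There they are positive multiples of the $dp_n$. ∎

For $l=i,j$, it follows that

$$p_{n_l}(\theta_\varepsilon(t))-\tfrac12=\varepsilon r_l(t)+O(\varepsilon^2),\qquad
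r_i=\frac{\zeta_i+\eta_is_j/s_i}4,\quad r_j=\frac{\zeta_j+\eta_js_i/s_j}4.\tag{3.2}$$

The same error bound holds after differentiation in $t$. Since $h_i\ne h_j$, the values $r_l(0)$ and $r_l'(0)$ can be prescribed freely. Since $s_lr_l$ is affine in $t$,

$$r_l''(0)=-2h_lr_l'(0).\tag{3.3}$$

**3.3 Construction of Two Roots.** We now derive the inequality on which all the lower bounds rest. Its one-dimensional step is a local version of the signed-ratio condition for sums of single-crossing functions (Quah & Strulovici, 2012).

**Theorem 2.** Necessary condition for uniqueness: Let the rule be single-rooted, let $i\ne j$, and let $h=e_i$ or $h=e_i-e_j$. Then at every $x$, we have $B_i(h)\ge0$, $B_j(h)\ge0$, and

$$\partial_hG_{ij}\ge2(h_i-h_j)-2\sqrt{B_i(h)}-2\sqrt{B_j(h)}.\tag{3.4}$$

**Proof.** *Step 1: The equation along the line.* For $l=i,j$, put $\phi_l(t)=\mu_l(x(t))\cdot\dot x(t)$ and

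$$g_l(t)=c_l(x(t))\{r_l(t)r_l'(t)+\phi_l(t)r_l(t)^2\}.$$

We have $\dot x(0)=h$ and $\ddot x(0)=-h^2$. At $t=0$, therefore,

$$\phi_l=h_l-\nu_l\cdot h,\qquad\phi_l'=\nu_l\cdot h^2-h_l^2-\partial_h(\nu_l\cdot h),$$

and $\phi_l'-\phi_l^2+2h_l\phi_l=B_l(h)$.

Choose any $u_i>0>u_j$, and prescribe $r_l(0)=1$ and $r_l'(0)=u_l-\phi_l(0)$. Equation 3.3 gives

$$g_l(0)=c_lu_l,\qquad g_l'(0)=c_l\{u_l^2+(\partial_h\log c_l-2h_l)u_l+B_l(h)\}.$$

The function $f=g_i/|g_i(0)|+g_j/|g_j(0)|$ then satisfies $f(0)=0$ and

$$f'(0)=\partial_hG_{ij}-2(h_i-h_j)+u_i+\frac{B_i(h)}{u_i}+|u_j|+\frac{B_j(h)}{|u_j|}.$$

It suffices to prove that $f'(0)\ge0$ for every choice of $u_i$ and $u_j$. Letting $u_l\to0$ then gives $B_l(h)\ge0$, and taking the infimum gives equation 3.4. Suppose, for a contradiction, that $f'(0)<0$.

*Step 2: Two zeros on the line.* Add the comparisons $i_0$ versus $j_0$ and $i_0$ versus $k_0$, with the ratios that are exact at $\theta(x)$. Let $S_0$ be the sum of their covectors, and let $g_0(t)$ be $S_0$ applied to the velocity of $\theta(x(t))$. By equation 2.1, $g_0(0)=0$ and $g_0'(0)>0$. Fix $t_1>0$ so small that $f(t_1)<0<g_0(t_1)$ and that equation 2.1 still applies to these two comparisons near $\theta(x(t_1))$.

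For $w=(w_i,w_j)$, define the affine map

$$\Phi_0(w)=\big(g_0(t)+w_ig_i(t)+w_jg_j(t)\big)_{t=0,\,t_1}\in\mathbb R^2.$$

Its first component vanishes exactly on the multiples of $(|g_i(0)|^{-1},|g_j(0)|^{-1})$. At $\lambda$ times this vector, its second component is $g_0(t_1)+\lambda f(t_1)$. Hence $\Phi_0$ has exactly one zero $w^*$, and both entries of $w^*$ are positive. We can write $\Phi_0(w)=X(w-w^*)$ with $X$ invertible. Let $W\subset(0,\infty)^2$ be a closed disk centered at $w^*$.

*Step 3: A design that realizes them.* For $w\in W$, multiply $(\zeta_l,\eta_l)$ by $\sqrt{w_l}/2$ for $l=i,j$, and take $\varepsilon=N_1^{-1/2}$ for a large integer $N_1$. Consider the design that consists of the two comparisons of step 2, $N_1$ copies each of $n_i$ and $n_j$ with ratio $1/2$, and $N_2$ copies of Table 2. This design is connected.

The part of equation 2.2 that does not come from the table is

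$$S=S_0+N_1\Psi_{n_i}(\cdot;\tfrac12)+N_1\Psi_{n_j}(\cdot;\tfrac12).$$

We have $a_{n_l}(\theta(x);\frac12)=4c_l(x)$. Equations 2.1 and 3.2 therefore show that

$$\big(S[\dot\theta_\varepsilon(t)]\big)_{t=0,\,t_1}\longrightarrow\Phi_0(w)\qquad(N_1\to\infty),\tag{3.5}$$

uniformly on $W$.

Now fix $N_1$. By lemma 2, the functions $t=e^{x_k-x_i}\theta_{i_0}/\theta_{k_0}-1$ and $z_n=p_n-\alpha_n$, for $n$ in Table 2, are coordinates near the line. On the line, $z=0$ and $\partial/\partial t=\dot\theta_\varepsilon$. Substituting $z=\rho y$ with $\rho=1/N_2$ turns equation 2.2 into

$$S+\sum_{n\in\text{Table 2}}a_n\,(y_n\,dz_n+\rho\,y_n^2\mu_n)=0,\tag{3.6}$$

where all coefficients are evaluated at $(t,\rho y)$.

At $\rho=0$, the $dz$ components of equation 3.6 are $a_ny_n+S[\partial/\partial z_n]=0$. This is a nonsingular diagonal linear system for $y$. By the implicit function theorem and the compactness of $W$, the $dz$ components have a solution $y(\rho,w)$ for all small $\rho$, continuous in $(\rho,w)$, both at $t=0$ and at $t=t_1$.

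Let $\Phi(w)\in\mathbb R^2$ consist of the remaining $dt$ components at these two points. As $N_2\to\infty$, it converges uniformly on $W$ to the left side of equation 3.5. Choosing first $N_1$ and then $N_2$ large, we can thus ensure that the continuous map

$$w\mapsto w-X^{-1}\Phi(w)=w^*-X^{-1}\{\Phi(w)-\Phi_0(w)\}$$

sends $W$ into itself. By Brouwer's theorem, $\Phi(w)=0$ for some $w\in W$. For the corresponding data, equation 2.2 has one root with $t=0$ and another with $t=t_1$. This is a contradiction. ∎

The proof uses uniqueness only on connected designs whose teams have at most three members. All the lower bounds below hold under this weaker hypothesis.

**Corollary 1.** Positivity: For a single-rooted rule, every $\nu_j(x)$ is a probability vector.

**Proof.** For all $i$ and $j$, including $i=j$, theorem 2 gives

$$B_j(e_i)=\nu_{ji}(1-\nu_{ji})-\partial_i\nu_{ji}\ge0.\tag{3.7}$$

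As a function of $x_i$, the entry $z=\nu_{ji}$ thus satisfies $z'\le z(1-z)$ on all of $\mathbb R$. If $z$ were negative somewhere, it would stay negative to the right of that point, with $(1/z)'\ge1$. This is impossible, because $1/z$ would reach zero. The function $1-z(-x_i)$ satisfies the same inequality, so $0\le z\le1$. We have already seen that the entries of $\nu_j$ sum to one. ∎

## 4 Lower Bounds

In this section, we turn theorem 2 into bounds on the inefficiency. For $\kappa>1$, put

$$T=\log\kappa,\qquad A=\sup\{|G_{ij}(x)|\;:\;i\ne j,\ |x_i-x_j|\le T\}.$$

By part 2 of lemma 1,

$$R_\Psi(\kappa)\ge\mathrm{Kan}(e^A).\tag{4.1}$$

The bounds below are trivial at $\kappa=1$.

**4.1 Weight Adaptation.** If the KL divergence is kept, no gain is possible even for finite $K$.

**Theorem 3.** Limit of weight adaptation: Let $K\ge12$, and let $\Psi_n=\omega_n\,d\ell_n^{\mathrm{em}}$ be single-rooted, with $\omega_n$ as in example 1. Then for $i\neq j$, the ratio $\omega_{n_i}(\theta(x);\frac12)/\omega_{n_j}(\theta(x);\frac12)$ is nondecreasing in $x_i$. Moreover, $R_\Psi(\kappa)\ge\mathrm{Kan}(\kappa)$ for every $\kappa\ge1$.

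**Proof.** Let $\sigma_l$ be the total mass of block $l$ in the normalized vector $\theta(x)$. At $\theta(x)$ we have $b_{n_l}=2q_{n_l}$, and the gradient of $\log q_{n_l}$ in $x$ is $e_l-\sigma$. Equation 2.3 gives $\nu_l=(e_l+\sigma)/2$. Since $\partial_i\sigma_i=\sigma_i(1-\sigma_i)$,

$$B_i(e_i)=(1-\sigma_i)^2/4,\qquad B_j(e_i)=\sigma_i^2/4.$$

Equation 3.4 becomes $\partial_iG_{ij}\ge1$. The first claim follows from $G_{ij}=x_i-x_j+\log(\omega_{n_i}/\omega_{n_j})$. Integration over $x_i\in[x_j-T,x_j+T]$ gives $2A\ge2T$, which proves the second claim. ∎

Algorithm 2 of Fujimoto et al. (2011) alternates *em* estimation with the update $w^n\propto(\mathrm{ISS}^n)^{-2}$, where $\mathrm{ISS}^n$ is the following sensitivity. Let $\hat P$ be the $e$-projection of $\theta$ onto $\mathcal D^n$, and let $\psi$ be its mass on the two teams. Differentiating $\hat P$ in $\alpha$ with $\delta_n$ held fixed gives a vector $v$. Its entries are $\psi\theta_l/\theta(\Lambda_1^n)$ on the first team, $-\psi\theta_l/\theta(\Lambda_2^n)$ on the second team, and zero elsewhere. With the coordinate of the last item deleted,

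$$(\mathrm{ISS}^n)^2=\max(\alpha,1-\alpha)^2\;v^TI(\hat P)^{-1}v,$$

where $I(\hat P)$ is the Fisher information matrix of the categorical distribution $\hat P$.

**Corollary 2.** Dependence on the initial weights: For every $K\ge12$, there are data on a connected design, with teams of at most three items, for which this algorithm has two fixed weight vectors that give different estimates.

**Proof.** The weight $\omega_n=(\mathrm{ISS}^n)^{-2}$ has the regularity required in example 1. Choose blocks $i$ and $j$ that do not contain the last item. For $l=i,j$, at $\theta(x)$ with $\alpha=1/2$, we have $\hat P=\theta(x)$ and $(\mathrm{ISS}^{n_l})^2=q_{n_l}^3/4$. The ratio of the two weights is $e^{-3(x_i-x_j)}$, which decreases in $x_i$. Equation 3.4 therefore fails, and the proof of theorem 2 gives two roots on a design of the stated kind.

At either root, freeze the weights at their values there. By strict convexity, the *em* estimate for these weights is that root. The update then returns the same weights. ∎

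The conclusion also holds if the sensitivity is standardized by $I(\hat P)$ instead of its inverse. In that case, $(\mathrm{ISS}^{n_l})^2=q_{n_l}$.

**4.2 Arbitrary Rules.** A general rule can choose the vectors $\nu_j$ so as to relax equation 3.4. By corollary 1, however, each $\nu_j$ has total mass one, so it cannot do this in many directions at once. The situation resembles that of additively decomposed quasiconvex functions, in which all but one of the terms must be convex (Debreu & Koopmans, 1982).

**Theorem 4.** Asymptotic optimality of the *em* rule: Let $K\ge12$ and $M=\lfloor K/4\rfloor$. For every single-rooted rule and every $\kappa\ge1$,

$$R_\Psi(\kappa)\ge(e\kappa)^{-5M^{-1/3}}\,\mathrm{Kan}(\kappa).$$

Consequently, for every fixed $\kappa$,

$$\lim_{K\to\infty}\ \inf_{\Psi\text{ single-rooted}}R_\Psi(\kappa)=\frac{(1+\kappa)^2}{4\kappa}.$$

**Proof.** We always have $R_\Psi\ge1$ and $\mathrm{Kan}(\kappa)\le\kappa$, so we may assume $M\ge125$. Put $m=\lceil M^{1/3}\rceil$. For $j\le m$, fix $x_j=(2j-1)T$ and let $U_j=[x_j-T,x_j+T]$. These intervals tile $[0,2mT]$. For $i>m$, let the $x_i$ be independent and uniform on $U=[-1,2mT]$.

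Take $j\le m<i$, and integrate equation 3.4 with $h=e_i$ over $x_i\in U_j$, keeping the other coordinates fixed. This gives

$$A\ge2T-\int_{U_j}\sqrt{B_i(e_i)}\,dx_i-\int_{U_j}\sqrt{B_j(e_i)}\,dx_i.\tag{4.2}$$

We average this inequality over $j$, over $i$, and over the random coordinates.

For the first integral, equation 3.7 gives

$$\sqrt{B_i(e_i)}\le\tfrac14+B_i(e_i)\le\tfrac12-\partial_i\nu_{ii}.$$

The integral over $[0,2mT]$ is thus at most $mT+1$. The average over $j$ is at most $T+1/m$.

For the second integral, take any $v\in[-1,0]$. Since $B_j(e_i)$ and $\nu_{ji}$ are nonnegative,

$$\int_{U_j}B_j(e_i)\,dx_i\le\int_v^{2mT}B_j(e_i)\,dx_i\le\int_U\nu_{ji}\,dx_i+\nu_{ji}\big|_{x_i=v}.$$

Averaging over $v$ bounds the left side by $2\int_U\nu_{ji}\,dx_i$, whose expectation is $2|U|\,\mathbb E\nu_{ji}$. By corollary 1, the average of this quantity over $i>m$ is at most $2|U|/(M-m)$. By the Cauchy-Schwarz inequality, the second integral in equation 4.2 has average at most $\{4T|U|/(M-m)\}^{1/2}$.

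Now $m\le\frac32M^{1/3}$, $M-m\ge M/2$, and $T|U|\le2m(T+\frac14)^2$. Therefore,

$$A\ge T-\frac1m-\sqrt{24}\,M^{-1/3}\big(T+\tfrac14\big)\ge T-5(1+T)M^{-1/3}.$$

The function $s\mapsto\log\mathrm{Kan}(e^s)=2\log\cosh(s/2)$ is increasing and 1-Lipschitz on $[0,\infty)$. Equation 4.1 now gives the stated bound, and theorem 1 gives the matching upper bound for the limit. ∎

**4.3 Growth Exponent and Bounded Strength Ratios.** The direction $e_i-e_j$ gives two further results. One is a sharper exponent for fixed $K$. The other avoids a feature of the preceding proof, in which items outside the redundant comparisons may have very different strengths.

**Theorem 5.** Lower bounds on the exponent: Let $K\ge12$ and $M=\lfloor K/4\rfloor$, and let the rule be single-rooted.

1. If $R_\Psi(\kappa)\le C\kappa^\beta$ for all $\kappa\ge1$, then $\beta\ge1-2/M$.
2. For every $\kappa\ge1$, there are a parameter with $\max_l\theta_l/\min_l\theta_l\le\kappa$ and a connected one-versus-one design on which some log strength ratio has asymptotic variance at least $\kappa^{1-4/\sqrt M}/220$ times the Cramér-Rao bound.

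**Proof.** Let $h=e_i-e_j$ and $\gamma=\frac12+\frac1M$. Put

$$z_l=\nu_l\cdot h\in[-1,1],\qquad E_{ij}=\nu_{ii}+(M-1)\nu_{ij}-1.$$

By corollary 1, $E_{ij}\ge-1$ and $\sum_{j\ne i}E_{ij}=0$. In equation 3.1, use

$$-z_i^2\le(1-\gamma)^2-2(1-\gamma)z_i,\qquad -z_j^2\le(1-\gamma)^2+2(1-\gamma)z_j.$$

Since $(1-\gamma)^2=\gamma^2-2/M$, we obtain

$$B_i(h)\le\gamma^2+\frac2ME_{ij}-\partial_hz_i,\qquad B_j(h)\le\gamma^2+\frac2ME_{ji}-\partial_hz_j.$$

Define

$$\tilde G_{ij}=G_{ij}-\frac{z_i+z_j}\gamma,\qquad Z_{ij}=\frac{2(E_{ij}+E_{ji})}{M\gamma}.$$

Equation 3.4 and the inequality $2\sqrt B\le\gamma+B/\gamma$ give

$$\partial_h\tilde G_{ij}\ge2\Big(1-\frac2M\Big)-Z_{ij}.\tag{4.3}$$

Here $|\tilde G_{ij}-G_{ij}|\le4$, $Z_{ij}\ge-8/M$, and $\sum_{i\ne j}Z_{ij}=0$. For each $T>0$, we can thus choose a pair $i\ne j$ for which $Z_{ij}$ has nonpositive mean on the cube $[0,T]^M$.

For part 1, lemma 1 and $\mathrm{Kan}(e^s)\ge e^{|s|}/4$ give $|\tilde G_{ij}|\le\beta|x_i-x_j|+C'$, where $C'=4+\log(4C)$. The values of $\tilde G_{ij}$ at $x_i=T$ and at $x_i=0$ then differ by at most $\beta T+2C'$. Hence $\partial_i\tilde G_{ij}$ has mean at most $\beta+2C'/T$ on the cube, and so does $-\partial_j\tilde G_{ij}$. Averaging equation 4.3 and letting $T\to\infty$ proves part 1.

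For part 2, let $T=\log\kappa$ and $\rho=\sqrt{2/M}$. Consider the segments

$$(x_i,x_j)=(v+u,v-u),\qquad|u|\le(1-\rho)T/2,$$

indexed by $v$ with $|v-T/2|\le\rho T/2$ and by the other coordinates. They fill a fraction $2\rho(1-\rho)$ of the cube. The nonnegative function $Z_{ij}+8/M$ has mean at most $8/M$ on the cube, so some segment satisfies

$$\int Z_{ij}\,du\le\frac{4T}{M\rho}=2\rho T.$$

By equation 4.3, $\tilde G_{ij}$ increases along this segment by at least

$$2T(1-2/M-2\rho)\ge2T(1-4/\sqrt M),$$

where we used $M\ge3$. At one of its endpoints, $|G_{ij}|\ge T(1-4/\sqrt M)-4$. That endpoint lies in the cube, so its strengths differ by a factor of at most $\kappa$. Lemma 1 and $4e^4<220$ complete the proof. ∎

In the setting of part 2, the spread is at most $\kappa$, so the variance ratio of the *em* rule is at most $\mathrm{Kan}(\kappa)\le\kappa$.

## 5 An Improved Objective Function

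In this section, we show that the order $1/K$ in part 1 of theorem 5 is attained. Let $\Gamma=\prod_l\theta_l^{1/K}$ be the geometric mean of the strengths, and define

$$F(\theta)=\sum_n\Big(\frac{q_n}{\Gamma}\Big)^{\beta}\frac{(p_n-\alpha_n)^2}{\alpha_n(1-\alpha_n)},\qquad\beta=1-\frac2{K+4}.\tag{5.1}$$

Division by a geometric mean is the device used in Karmarkar's (1984) potential function. Here it adds curvature without changing the ratios of the effective weights.

**Theorem 6.** Improvement on the *em* rule: On every regular design, $F$ has at most one stationary point, and such a point is its global minimizer. The minimizer exists if the design is connected. For $K\ge4$, the corresponding rule has inefficiency $\mathrm{Kan}(\kappa^\beta)$.

**Proof.** The effective weights are $c_n=2(q_n/\Gamma)^\beta$, so lemma 1 gives the inefficiency.

For uniqueness, restrict $F$ to a line in $\mathcal M$, and let $\theta$ be a critical point of the restriction. We show that the second derivative there is positive. Each line then has at most one critical point, and this point minimizes $F$ on the line. The first assertion follows.

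Write the line as $\theta_l(1+th_l)$, where $h\in\mathbb R^K$ is not constant. The function $F$ is homogeneous of degree zero on positive vectors, and adding a constant to $h$ only reparameterizes the line. We may thus assume that $\sum_lh_l=0$. Put $s^2=K^{-1}\sum_lh_l^2>0$ and $\gamma=1-\beta/2$.

We have $F=\sum_nr_n^2$ with $r_n=y_n/u_n$, where

$$y_n=\frac{\theta(\Lambda_1^n)-\alpha_nq_n}{\sqrt{\alpha_n(1-\alpha_n)}},\qquad u_n=q_n^\gamma\,\Gamma^{1-\gamma}.$$

At $t=0$, the number $\eta_n=q_n'/q_n$ is a weighted average of the $h_l$, and

$$\frac{u_n'}{u_n}=\gamma\eta_n,\qquad-\frac{u_n''}{u_n}=C_n,\qquad C_n=\gamma(1-\gamma)\eta_n^2+(1-\gamma)s^2.$$

Since $y_n''=0$, we get $r_n''=-2\gamma\eta_nr_n'+C_nr_n$. For any real $\lambda$, therefore,

$$\tfrac12F''+\lambda F'=\sum_n\big\{r_n'^2-2(\gamma\eta_n-\lambda)r_nr_n'+C_nr_n^2\big\}.\tag{5.2}$$

All the quadratic forms on the right are positive definite if $\lambda$ lies in every interval $(\gamma\eta_n-\sqrt{C_n},\,\gamma\eta_n+\sqrt{C_n})$. Finitely many intervals have a common point if they intersect pairwise, so consider two of them and put $d=\eta_n-\eta_{n'}$. The triangle inequality in $\mathbb R^2$ gives

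$$\big(\sqrt{C_n}+\sqrt{C_{n'}}\big)^2\ge\gamma(1-\gamma)d^2+4(1-\gamma)s^2.$$

Also, $d^2\le(\max_lh_l-\min_lh_l)^2\le2Ks^2$. The right side thus exceeds $\gamma^2d^2$ provided that $K\gamma(2\gamma-1)<2(1-\gamma)$. With $\gamma=(K+6)/(2K+8)$, this condition is $K(K+6)<(K+2)(K+4)$, which holds.

A suitable $\lambda$ therefore exists. By regularity, some pair $(r_n,r_n')$ is nonzero. Since $F'=0$, equation 5.2 gives $F''>0$.

Finally, let the design be connected, and let $\theta$ approach a boundary point of $\mathcal M$. Then $\Gamma\to0$. Some one-versus-one comparison joins an item whose limiting strength is positive to an item whose limiting strength is zero, and its term in equation 5.1 tends to infinity. Hence the minimum is attained in $\mathcal M$. ∎

Theorems 5 and 6 together give the following.

**Corollary 3.** Optimal exponent: For $K\ge12$, let $\beta_K$ be the infimum of the $\beta$ for which some single-rooted rule has $R_\Psi(\kappa)=O(\kappa^\beta)$. Then

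$$1-\frac2{\lfloor K/4\rfloor}\le\beta_K\le1-\frac2{K+4}.$$

## 6 Discussion and Concluding Remarks

The KL objective of Fujimoto et al. (2011) was chosen for geometrical reasons. Theorem 4 gives it a statistical justification: for many items, it has the smallest worst-case variance ratio that a single-rooted rule can have. For finitely many items, adapting the weights alone cannot lower this ratio while keeping uniqueness. Changing the loss can lower its exponent by an amount of order $1/K$, and no more. The dimension enters here much as it does in the lower bound for self-concordant barriers on the orthant (Nesterov & Nemirovskii, 1994): a fixed amount of curvature must be shared among many directions.

The bounds concern one rule applied to all designs, and they are worst-case statements about asymptotic variance. They do not say that the loss occurs on a particular design, such as a balanced round robin, and they say nothing about robustness to outliers. Teams are essential to the hypothesis, although the loss already appears on one-versus-one designs. Corollary 2 gives two fixed points of weight adaptation, but it does not assert that both are attracting.

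Two-stage procedures are not rules, because their weights depend on the data of other comparisons. They offer a practical way around the bounds. One can compute the *em* estimate $\tilde\theta$, freeze the weights at $1/q_n(\tilde\theta)$, and solve a second convex problem. The effective weights then tend to one, so the result is asymptotically efficient, as in the two-step spectral method of Fan et al. (2023). Theorem 3 shows that uniqueness is lost if these weights are instead required to agree with the final estimate.

Two questions remain. Corollary 3 places $K(1-\beta_K)$ asymptotically between 2 and 8, and we do not know its limit. We also do not know whether theorem 4 extends to estimating functions whose first-order terms are not normal to the data manifolds.

## References

Amari, S. (1995). Information geometry of the EM and em algorithms for neural networks. *Neural Networks, 8*, 1379–1408.

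Bradley, R. A., & Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika, 39*, 324–345.

Debreu, G., & Koopmans, T. C. (1982). Additively decomposed quasiconvex functions. *Mathematical Programming, 24*, 1–38.

Dimitriadis, T., Fissler, T., & Ziegel, J. (2020). *The efficiency gap.* arXiv:2010.14146.

Fan, J., Lou, Z., Wang, W., & Yu, M. (2023). *Spectral ranking inferences based on general multiway comparisons.* arXiv:2308.02918.

Feng, O. Y., Kao, Y.-C., Xu, M., & Samworth, R. J. (2024). *Optimal convex M-estimation via score matching.* arXiv:2403.16688.

Fujimoto, Y., Hino, H., & Murata, N. (2011). An estimation of generalized Bradley-Terry models based on the em algorithm. *Neural Computation, 23*, 1623–1659.

Gao, C., Shen, Y., & Zhang, A. Y. (2023). Uncertainty quantification in the Bradley-Terry-Luce model. *Information and Inference, 12*, 1073–1140.

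Han, R., Luo, Y., & Xu, Y. (2026). *Bradley-Terry model under general comparison graphs.* arXiv:2610.06237.

Hino, H., Akaho, S., & Murata, N. (2022). *Geometry of EM and related iterative algorithms.* arXiv:2209.01301.

Huang, T.-K., Weng, R. C., & Lin, C.-J. (2006). Generalized Bradley-Terry models and multi-class probability estimates. *Journal of Machine Learning Research, 7*, 85–115.

Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica, 4*, 373–395.

Maystre, L., & Grossglauser, M. (2015). Fast and accurate inference of Plackett-Luce models. In *Advances in neural information processing systems, 28*.

Nesterov, Y., & Nemirovskii, A. (1994). *Interior-point polynomial algorithms in convex programming.* Philadelphia: SIAM.

Quah, J. K.-H., & Strulovici, B. (2012). Aggregating the single crossing property. *Econometrica, 80*, 2333–2348.

Small, C. G., Wang, J., & Yang, Z. (2000). Eliminating multiple root problems in estimation. *Statistical Science, 15*, 313–341.

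Tukey, J. W. (1948). Approximate weights. *Annals of Mathematical Statistics, 19*, 91–92.

Yang, Y., & Ma, C. (2026). *Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs.* arXiv:2610.09030.
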